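\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Neural operators without coordinates]{Laplacian-Based Neural Operators without Coordinates Are Universal Exactly up to Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Laplacian-based neural operators of Furuya, Ozawa and Wang receive geometric information in two ways: through the heat semigroup of the domain, and through a positional encoding that supplies the coordinates. We ask whether the first is enough. For Dirichlet conditions in dimension $n\le5$, we prove that the encoding can be removed entirely. A single network then approximates any continuous operator that commutes with rigid motions, uniformly over a compact family of Lipschitz domains and initial data. For Neumann conditions the same holds once the distance to the boundary is supplied. Both statements fail in every dimension $n\ge6$. There, a linear heat equation on a strictly convex domain has a solution that respects all symmetries of the domain and is orthogonal to every network output. We also show that the total masses of solutions to autonomous reaction-diffusion systems determine every domain up to congruence if and only if $n\le5$.
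\end{abstract}

\maketitle

\section{Introduction}

The solutions of a reaction-diffusion system depend on the shape of the region in which the species diffuse. A surrogate model for such a system must therefore have access to this shape, particularly if it is to be used on more than one domain. Neural operators \cite{Kovachki} usually obtain it by taking the coordinates of each point as additional input channels. This positional encoding ties the model to a frame of reference that has no physical meaning.

Laplacian eigenfunctions carry geometric information without such a frame. Furuya, Ozawa and Wang \cite{FOW} introduced a neural operator whose nonlocal layers are spectral truncations of the Duhamel integral. They proved polynomial complexity bounds for reaction terms $F(x,t,u)$, using the positional encoding $(x,t)$. An unusual feature of their architecture is that the trainable matrices carry no mode index. Hence one set of weights defines an operator on every domain at once, and without the encoding this operator commutes with rigid motions.

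We ask whether this symmetry is the only restriction caused by removing the encoding. The network is then given no coordinates, no clock and no gradients. It can only apply pointwise nonlinearities and let the results diffuse forward in time. We show that the answer depends on the space dimension, and that it changes between dimensions five and six.

\subsection{Related work}

Universal approximation theorems for neural operators on a fixed domain are proved in \cite{Kovachki,LLS}. The second paper covers the Laplace neural operator of \cite{Chen}. These theorems allow the lifting layers or the biases to depend on $x$. Quantitative results for semilinear equations on a fixed domain appear in \cite{FTO,FOW,Schaeffer}. On surfaces, diffusion is combined with pointwise networks and gradient features in DiffusionNet \cite{Sharp}.

For graph networks, it is standard to reduce approximation to the separation of inputs by a Stone--Weierstrass argument \cite{CVCB}, and we use this reduction. For finite point clouds, distance-based message passing fails to separate inputs in three dimensions \cite{PC}, and richer architectures are complete \cite{HAD,DADM}. We are not aware of a corresponding result for heat flow on Euclidean domains.

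Our separation problem leads to algebras of functions preserved by the Laplacian. Mendes and Radeschi \cite{MR} related such algebras of polynomials to equidistant decompositions of spheres. Averaging over the leaves is a central tool there and in \cite{LR}, and we use it as well. Gromoll and Grove \cite{GG} and Radeschi \cite{Radeschi} proved that Riemannian foliations of spheres with leaves of dimension at most three are homogeneous. We need a different conclusion, namely the congruence of two foliations with the same quotient, and our foliations are not given on a sphere. The counterexample uses Cartan's isoparametric quartic on $\R^6$, whose level sets on the sphere are orbits of $SO(2)\times SO(3)$. Mendes \cite[Remark~2]{Mendes} observed that the orbit space of this action has an isometry that does not lift. We show that this isometry is a symmetry of every layer of the network, and that no obstruction of any kind exists in lower dimensions.

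The problem is also related to inverse spectral geometry. The Dirichlet spectrum does not determine a planar domain \cite{GWW}. The heat content, which is the total mass of a solution of the linear heat equation, is compared with the spectrum in \cite{BDK}. Corollary~\ref{cor:shape} concerns its nonlinear counterpart.

\subsection{Contributions}

The paper establishes the following results.

\begin{itemize}
\item \textbf{Universality without coordinates for $n\le5$.}
We characterize the continuous operators that one network can approximate across a compact family of domains. No genericity is assumed, so symmetric domains and symmetric data are included.

\item \textbf{Sharpness of the dimension.}
For every $n\ge6$ we give an explicit problem on which no network improves on the zero output. We also show that, on each domain, only exceptional initial data can cause such a failure.

\item \textbf{Determination of a domain by reaction-diffusion.}
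For $n\le5$, any two noncongruent domains are distinguished by the total mass of one species in some autonomous system. For $n\ge6$ this is false even for convex domains.
\end{itemize}

\section{The reaction-diffusion system on varying domains}

A \emph{domain} is a bounded connected open set $\Omega\subset\R^n$ with Lipschitz boundary. Functions on $\Omega$ are extended by zero, and $\delta_\Omega(x):=\operatorname{dist}(x,\R^n\setminus\Omega)$. A \emph{rigid motion} is any isometry of $\R^n$, including reflections. A \emph{symmetry} of $\Omega$ is a rigid motion that preserves it.

Fix $T>0$, $m\ge1$, and matrices $D=\operatorname{diag}(d_i)$, $J=\operatorname{diag}(\lambda_i)$ with $d_i,\lambda_i>0$. As in \cite{FOW}, consider
\begin{equation}\label{eq:RD}
u_t-D\Delta u+Ju=F(x,t,u)\quad\text{in }\Omega\times(0,T),\qquad u(\cdot,0)=u_0\in L^\infty(\Omega,\R^m).
\end{equation}
The boundary condition is homogeneous Dirichlet or homogeneous Neumann, and is fixed throughout. We assume that $F$ is bounded, measurable and uniformly Lipschitz in $u$, as is the clipped reaction term of \cite{FOW}. Let $S(r)=S_\Omega(r)=e^{r\Delta}$ and put
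\[
(P(t)u_0)_i:=e^{-\lambda_it}S(d_it)u_{0,i},\qquad
(\mathcal Iv)(t):=\int_0^tP(t-s)v(s)\,ds.
\]
The solution $u=\Gamma^+(u_0)$ is the unique bounded function with $u=Pu_0+\mathcal IF(\cdot,\cdot,u)$. Errors are measured in $Y:=L^2(\R^n\times(0,T),\R^m)$.

We recall some standard facts. The operators $S(r)$ preserve positivity and contract $L^\infty$. For bounded $f$, the function $S(r)f(x)$ is smooth on $\Omega\times(0,\infty)$, and is real analytic in $x$ and in $r$. We have $S(r)1>0$ in $\Omega$, and in the Dirichlet case $S(r)1$ tends to zero at $\partial\Omega$. If $w$ is bounded, and smooth near $(x,t)\in\Omega\times(0,T]$, then
\begin{equation}\label{eq:expansion}
S(d_1h)[w(\cdot,t-h)](x)=w(x,t)-h(\partial_t-d_1\Delta)w(x,t)+o(h),\qquad h\downarrow0.
\end{equation}
Indeed, $S(r)\chi=\chi+r\Delta\chi+O(r^2)$ uniformly in $\Omega$ for $\chi\in C_c^\infty(\Omega)$. If $0\le\chi\le1$ and $\chi=1$ near $x$, this also gives $0\le S(r)(1-\chi)(x)\le O(r^2)$, so the values of $w$ away from $x$ are negligible.

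\begin{definition}
An \emph{admissible family} consists of pairs $(\Omega_\theta,u_\theta)$, indexed by a compact metric space $\Theta$, with the following properties. The domains are uniformly Lipschitz and lie in a fixed ball. The data $u_\theta\in L^\infty(\Omega_\theta,\R^m)$ are uniformly bounded. If $\theta_j\to\theta$, then $\delta_{\Omega_{\theta_j}}\to\delta_{\Omega_\theta}$ uniformly, $|\Omega_{\theta_j}\triangle\Omega_\theta|\to0$, and $u_{\theta_j}\to u_\theta$ weakly in $L^2(\R^n,\R^m)$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $\theta_j\to\theta$ in an admissible family, and write $\Omega_j=\Omega_{\theta_j}$, $\Omega=\Omega_\theta$. Let $f_j\in L^\infty(\Omega_j)$ be uniformly bounded and converge weakly in $L^2(\R^n)$ to $f$. Then $S_{\Omega_j}(r)f_j\to S_\Omega(r)f$ locally uniformly on $\Omega\times(0,\infty)$.
\end{lemma}

\begin{proof}
The functions $w_j(r)=S_{\Omega_j}(r)f_j$ are uniformly bounded, and the energy identity bounds $\int_0^\infty\int_{\Omega_j}|\nabla w_j|^2$. Every compact $K\subset\Omega$ lies in $\Omega_j$ for large $j$. By interior estimates, each subsequence has a further subsequence converging in $C^1_{\rm loc}(\Omega\times(0,\infty))$ to a bounded $w$ with $\nabla w\in L^2$. Since $|\Omega_j\setminus K|\to|\Omega\setminus K|$, which can be made arbitrarily small, the Cauchy--Schwarz inequality lets us pass to the limit in
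\[
\int_0^\infty\!\!\int_{\Omega_j}(\nabla w_j\cdot\nabla\varphi-w_j\partial_r\varphi)=\int_{\Omega_j}f_j\varphi(\cdot,0).
\]
Here $\varphi\in C_c^\infty(\Omega\times[0,\infty))$ in the Dirichlet case and $\varphi\in C_c^\infty(\R^n\times[0,\infty))$ in the Neumann case. In the Dirichlet case the zero extensions of $w_j$ are bounded in $L^2_{\rm loc}([0,\infty);H^1(\R^n))$. The zero extension of $w$ lies in the same space, so $w(r)\in H_0^1(\Omega)$ for almost every $r$, because $\partial\Omega$ is Lipschitz. In both cases $w$ is the unique weak solution $S_\Omega(r)f$.
\end{proof}

\section{Neural operators and universal approximation theorem}

\subsection{Neural operator architectures}

Let $(\phi_j)$ be an orthonormal eigenbasis of $-\Delta$ on $\Omega$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. Let $\Pi_N$ be the projection onto its first $N$ elements, and set $P_N=\Pi_NP$ and $\mathcal I_N=\Pi_N\mathcal I$. The following is the architecture of \cite{FOW} with a restricted choice of the encoding $b^{(0)}$.

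\begin{definition}[Coordinate-free neural operator]\label{def:NO}
Put $\beta_\Omega=0$ in the Dirichlet case and $\beta_\Omega=\delta_\Omega$ in the Neumann case. With $\sigma=\operatorname{ReLU}$, define $\Gamma(\Omega,u_0):=U^{(L+1)}$ on $\Omega\times(0,T)$ by
\begin{align*}
U^{(1)}&=C^{(0)}P_Nu_0+b^{(0)},\qquad b^{(0)}=(0,\dots,0,\beta_\Omega)^{\top},\\
U^{(l+1)}&=\sigma\bigl(W^{(l)}U^{(l)}+C^{(l,1)}\mathcal I_NC^{(l,2)}U^{(l)}+b^{(l)}\bigr),\qquad1\le l\le L,
\end{align*}
where $\sigma$ is omitted for $l=L$. Here $U^{(l)}$ has $r_l$ components, $r_{L+1}=m$, and $C^{(l,2)}$ has $m$ rows. The parameters are the constant matrices $C^{(0)},W^{(l)},C^{(l,1)},C^{(l,2)}$ and the constant vectors $b^{(l)}$, $l\ge1$. None of them depends on $\Omega$.
\end{definition}

Some encoding is unavoidable in the Neumann case. If $b^{(0)}=0$ and $u_0$ is constant, then every layer is constant in space.

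\begin{definition}
A \emph{target} on an admissible family is a continuous map $\theta\mapsto\mathcal G_\theta\in Y$ with $\mathcal G_\theta=0$ outside $\Omega_\theta\times(0,T)$. It is \emph{equivariant} if $\mathcal G_{\theta'}(gx,t)=\mathcal G_\theta(x,t)$ almost everywhere whenever $g$ is a rigid motion with
\begin{equation}\label{eq:congruent}
g\Omega_\theta=\Omega_{\theta'},\qquad u_{\theta'}\circ g=u_\theta.
\end{equation}
It is \emph{approximable} if for every $\epsilon>0$ there are a rank $N$ and one set of parameters such that
\[
\|\Gamma(\Omega_\theta,u_\theta)-\mathcal G_\theta\|_Y\le\epsilon
\]
for all $\theta\in\Theta$ and all choices of eigenbasis.
\end{definition}

The choice of eigenbasis matters only if $\mu_N=\mu_{N+1}$. We allow every choice so that the basis cannot serve as a hidden positional encoding. Finally, call $(\Omega,u_0)$ \emph{nondegenerate} if the vectors $\nabla S(r)u_{0,i}(x)$, with $r>0$ and $1\le i\le m$, span $\R^n$ for some $x\in\Omega$.

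\begin{theorem}\label{thm:main}
The following hold for either boundary condition.
\begin{enumerate}
\item[(i)] Let $n\le5$. A target on an admissible family is approximable if and only if it is equivariant.
\item[(ii)] Let $n\ge6$. There are a strictly convex domain $\Omega_0$ with analytic boundary, an eigenbasis on $\Omega_0$, and a polynomial $q$ invariant under all symmetries of $\Omega_0$, with the following property. If $u$ solves \eqref{eq:RD} with $F=(q(x),0,\dots,0)$ and $u_0=0$, then
\[
\|\Gamma(\Omega_0,0)-u\|_Y\ge\|u\|_Y>0
\]
for every coordinate-free neural operator $\Gamma$. Thus {\rm(i)} fails for the family consisting of the single pair $(\Omega_0,0)$.
\item[(iii)] In every dimension, the equivalence in {\rm(i)} holds for admissible families of nondegenerate pairs. For each $\Omega$, the degenerate data lie in the zero set of a nonzero polynomial in finitely many of the coefficients $\langle u_{0,1},\phi_j\rangle$.
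\end{enumerate}
\end{theorem}

The target in (i) need not come from a parabolic equation. In the setting of \cite{FOW}, the theorem shows that the network can reproduce a reaction term depending on $x$ and $t$ although it receives neither.

\begin{corollary}\label{cor:RD}
Let $n\le5$ and $U_0>0$. Suppose that $F(gx,t,u)=F(x,t,u)$ for every symmetry $g$ of $\Omega$. Then for every $\epsilon>0$ some coordinate-free neural operator satisfies
\[
\sup_{\|u_0\|_\infty\le U_0}\|\Gamma(\Omega,u_0)-\Gamma^+(u_0)\|_Y\le\epsilon.
\]
\end{corollary}

The next consequence does not mention networks. For $p\ge1$ and a Lipschitz map $f:\R^p\to\R^p$, let $v$ solve $v_t-\Delta v=f(v)$ in $\Omega$ with zero initial and Dirichlet data. Put $\mathcal M_f(\Omega):=\int_\Omega v_1(x,1)\,dx$.

\begin{corollary}\label{cor:shape}
If $n\le5$ and $\mathcal M_f(\Omega)=\mathcal M_f(\Omega')$ for all $p$ and $f$, then the domains $\Omega$ and $\Omega'$ are congruent. For every $n\ge6$ there are noncongruent strictly convex domains with analytic boundary for which all these masses agree.
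\end{corollary}

\section{Proof of Theorem~\ref{thm:main} (i) and (iii)}\label{sec:proof}

Equivariance is necessary. If \eqref{eq:congruent} holds, transport an eigenbasis by $g$. The two outputs then correspond under $g$, so $\mathcal G_{\theta'}\circ g$ and $\mathcal G_\theta$ differ by at most $2\epsilon$ for every $\epsilon>0$.

For the converse we determine which points the untruncated network can separate. Given an equivalence relation, we call a function \emph{basic} if it is constant on each class.

\medskip
\noindent{\bf Step 1. Features of the untruncated network.}

Let $Z=\{(\theta,x,t):\theta\in\Theta,\ x\in\Omega_\theta,\ 0<t\le T\}$. Denote the first component of $\mathcal I$ by $I$, so that
\[
Iw(\theta,x,t)=\int_0^te^{-\lambda_1(t-s)}S_{\Omega_\theta}(d_1(t-s))[w(\theta,\cdot,s)](x)\,ds.
\]
Let $\mathcal F$ be the smallest vector space of functions on $Z$ that contains $1$, $\beta_{\Omega_\theta}(x)$ and the components of $P(t)u_\theta(x)$, and is closed under $\sigma$ and $I$. Its elements are called \emph{features}. By induction, Lemma~\ref{lem:stable} and dominated convergence show that every feature is bounded and continuous.

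Write $\sim$ for the relation of having the same value under all features. Since $\mathcal F$ is a vector lattice containing the constants, the lattice form of the Stone--Weierstrass theorem gives the following: on a compact set, every continuous basic function is a uniform limit of features. Clipping a feature to an interval produces a feature, so the approximants may be taken to obey the same bound as the function.

\begin{proposition}\label{prop:sep}
Suppose that $n\le5$ or that $(\Omega_\theta,u_\theta)$ is nondegenerate. If $(\theta,x,t)\sim(\theta',y,t')$, then $t=t'$, and some rigid motion $g$ with $gx=y$ satisfies \eqref{eq:congruent}.
\end{proposition}

Steps 2--6 prove this proposition. Write $\Omega=\Omega_\theta$ and $\Omega'=\Omega_{\theta'}$. We work on the disjoint union $M=\Omega\sqcup\Omega'$, taking two copies if $\theta=\theta'$. The symbols $u_0$, $\delta$ and $S(r)$ are understood separately on the two components. The relation $\sim$ is now considered on $Q=M\times(0,T]$.

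\medskip
\noindent{\bf Step 2. Elimination of time.}

The semigroup property gives
\[
(I^{j+1}1)(z,t)=\int_0^t\frac{s^j}{j!}\,e^{-\lambda_1s}S(d_1s)1(z)\,ds,\qquad j\ge0.
\]
These moments determine the function $s\mapsto1_{(0,t)}(s)S(d_1s)1(z)$, whose support is $[0,t]$. Hence $t$ is basic.

Let $w$ be bounded, continuous and basic on $Q$, and let $\chi\in C[0,T]$. By Step~1 and an exhaustion of $Q$, the function $\chi(t)w$ is a pointwise limit of uniformly bounded features. Hence $I(\chi w)$ is basic. Since $\chi$ is arbitrary, $(z,t)\sim(z',t)$ implies
\begin{equation}\label{eq:transfer}
S(d_1h)[w(\cdot,t-h)](z)=S(d_1h)[w(\cdot,t-h)](z'),\qquad0<h<t.
\end{equation}
A smooth basic function can be clipped without changing it near these two points. Thus \eqref{eq:expansion} and \eqref{eq:transfer} show that $\partial_t-d_1\Delta$ preserves the smooth basic functions. We need the same for $\Delta$ alone, and this follows from the flatness of $\R^n$.

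\begin{lemma}\label{lem:hessian}
Consider an equivalence relation on $Q$, and suppose that $\mathcal L=\Delta-c\,\partial_t$ preserves the smooth basic functions, for some constant $c$. If $a,b$ are smooth and basic, then so are $\nabla a\cdot\nabla b$ and $\tau_j(a):=\tr\bigl((\nabla^2a)^j\bigr)$ for all $j\ge1$. The same holds on an open subset of $M$ with $\mathcal L=\Delta$.
\end{lemma}

\begin{proof}
The product rule and Bochner's formula give
\[
2\nabla a\cdot\nabla b=\mathcal L(ab)-a\mathcal Lb-b\mathcal La,\qquad
2\tau_2(a)=\mathcal L|\nabla a|^2-2\nabla a\cdot\nabla\mathcal La.
\]
Suppose that $\tau_j$ preserves the smooth basic functions for some $j\ge2$. For $b=\frac12|\nabla a|^2$ we have $\nabla^2b=(\nabla^2a)^2+(\nabla a\cdot\nabla)\nabla^2a$. Therefore
\[
\frac{d}{ds}\Big|_{s=0}\tau_j(a+sb)=j\,\tau_{j+1}(a)+\nabla a\cdot\nabla\tau_j(a),
\]
and $\tau_{j+1}(a)$ is basic. Finally, let $\kappa_i$ be the eigenvalues of $\nabla^2a$. The numbers $\tau_j(a)$, $j\ge2$, are the moments of the measure with mass $\kappa_i^2$ at $\kappa_i$, summed over $i$. They determine the nonzero eigenvalues with their multiplicities, and hence also $\tau_1(a)=\Delta a$.
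\end{proof}

Put $v_0=1$ in the Dirichlet case and $v_0=\delta$ in the Neumann case. We claim that the time-independent functions
\begin{equation}\label{eq:generators}
S(r)v_0,\qquad S(r)u_{0,i}\qquad(r>0,\ 1\le i\le m)
\end{equation}
are basic on $Q$. Let $(z,t)\sim(z',t)$. By \eqref{eq:transfer}, $S(r)v_0$ has equal values at $z$ and $z'$ for $r<d_1t$, and then for all $r$ by analyticity. By Lemma~\ref{lem:hessian}, so does $\Delta^jS(d_it)u_{0,i}$ for every $j\ge0$. These are the $r$-derivatives of $S(r)u_{0,i}$ at $r=d_it$, so analyticity proves the claim.

Let $\mathcal A$ be the smallest unital algebra of functions on $M$ that contains \eqref{eq:generators} and is closed under $\Delta$. Its elements are real analytic and basic, and it is closed under $(a,b)\mapsto\nabla a\cdot\nabla b$. Write $z\approx z'$ if $a(z)=a(z')$ for all $a\in\mathcal A$. Then $x\approx y$, and it suffices to find a rigid motion with
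\begin{equation}\label{eq:goal}
gx=y,\qquad g\Omega=\Omega',\qquad gz\approx z\quad\text{for all }z\in\Omega.
\end{equation}
Indeed, letting $r\to0$ in \eqref{eq:generators} then gives $u_{\theta'}\circ g=u_\theta$.

The boundary enters through one function. Put $w_*=S(1)1$ in the Dirichlet case and $w_*=\delta=\lim_{r\to0}S(r)\delta$ in the Neumann case. This function is continuous and positive on $M$, tends to zero at the boundary, and is constant on the classes of $\approx$.

\medskip
\noindent{\bf Step 3. Two submersions with a common base.}

Let $z\approx z'$ and $0<r<\min\{\delta(z),\delta(z')\}$. We first show that
\begin{equation}\label{eq:balls}
\text{every point of }\overline{B_r(z)}\text{ is $\approx$-equivalent to a point of }\overline{B_r(z')}.
\end{equation}
For $a\in\mathcal A$, the function $s\mapsto\int_{B_1(0)}a(z+s\xi)\,d\xi$ is analytic for $|s|<\delta(z)$. By Pizzetti's formula, its Taylor coefficients at zero are fixed multiples of the numbers $\Delta^ja(z)$. Thus $a$ has the same integral over the two balls. Applying this to the powers of $a$, we see that $a$ has the same distribution on them, and so the same minimum on their closures. Given $z_1\in\overline{B_r(z)}$ and finitely many $a_i\in\mathcal A$, take $a=\sum_i(a_i-a_i(z_1))^2$. It vanishes somewhere in $\overline{B_r(z')}$. The finite intersection property now gives \eqref{eq:balls}.

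The \emph{rank} at $z$ is the dimension of $\{\nabla a(z):a\in\mathcal A\}$. It is constant on classes, since it can be read from Gram matrices with entries in $\mathcal A$. By analyticity it is maximal on an open dense subset of each component of $M$. By \eqref{eq:balls} at $x\approx y$, the two maxima have a common value $k$. We have $k\ge1$ because $w_*$ is not constant, and $k=n$ in the nondegenerate case.

It suffices to prove \eqref{eq:goal} when $x$ and $y$ have rank $k$. In general, \eqref{eq:balls} provides points $x_j\approx y_j$ of rank $k$ with $x_j\to x$ and $y_j\to y$. A subsequence of the corresponding rigid motions converges. The identities $\delta_{\Omega'}\circ g_j=\delta_\Omega$ and $a\circ g_j=a$ pass to the limit.

Assume from now on that $x$ has rank $k$. Choose $a_1,\dots,a_k\in\mathcal A$ whose Gram determinant $G=\det(\nabla a_i\cdot\nabla a_j)\in\mathcal A$ is positive at $x$, hence at $y$. On $\{G>0\}$ the map $\pi=(a_1,\dots,a_k)$ is a submersion. By maximality of $k$, every $a\in\mathcal A$ is locally constant on its fibres. Let $\Sigma$ and $\Sigma'$ be the connected components of the fibre in $\{G>0\}$ through $x$ and $y$. Both $G$ and $w_*$ are positive constants on them. Hence they are compact submanifolds without boundary, of dimension $\ell=n-k$.

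Consequently there are neighbourhoods $V\supset\Sigma$ and $V'\supset\Sigma'$, and a ball $\mathcal O\subset\R^k$ centred at $o=\pi(x)$, such that $\pi$ makes $V$ and $V'$ trivial bundles over $\mathcal O$ with fibres $\Sigma$ and $\Sigma'$. Each $a\in\mathcal A$ induces one analytic function on $\mathcal O$ from $V$ and one from $V'$. By \eqref{eq:balls} they agree near $o$, and so on $\mathcal O$. The chain rule then shows that
\[
\mathcal C:=\{f\circ\pi:f\in C^\infty(\mathcal O)\}\subset C^\infty(V\sqcup V')
\]
is closed under $\Delta$. Moreover, $(\nabla a_i\cdot\nabla a_j)^{-1}$ defines a metric on $\mathcal O$ for which $\pi$ is a Riemannian submersion on both $V$ and $V'$. Steps 4 and 5 construct a rigid motion with
\begin{equation}\label{eq:local}
gx=y,\qquad\pi\circ g=\pi\quad\text{near }x.
\end{equation}
If $\ell=0$, then $(\pi|_{V'})^{-1}\circ\pi|_V$ is an isometry between connected open subsets of $\R^n$, and \eqref{eq:local} is immediate. We may therefore assume that $\ell\ge1$ and $n\le5$.

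\medskip
\noindent{\bf Step 4. The fibres lie on concentric spheres.}

For $w\in C^\infty(V)$, let $Ew\in\mathcal C$ be given by the averages of $w$ over the fibres in $V$. The coarea factor $G^{1/2}$ is constant on fibres. Hence $\int_V(Ew)\varphi=\int_Vw\varphi$ for $\varphi=f\circ\pi$ with $f\in C_c^\infty(\mathcal O)$. Since $\Delta\varphi$ has the same form, integration by parts gives $E\Delta=\Delta E$.

The operator $E$ also commutes with multiplication by $a\in\mathcal C$. By the product rule it commutes with $\partial_a:=\nabla a\cdot\nabla$, and hence with
\[
w\longmapsto\nabla^2w(\nabla a,\nabla a)=\partial_a\partial_aw-\tfrac12\partial_{|\nabla a|^2}w.
\]
Thus $\rho:=E(|z|^2)$ satisfies
\[
\Delta\rho=2n,\qquad\nabla^2\rho(\nabla a,\nabla b)=2\nabla a\cdot\nabla b\qquad(a,b\in\mathcal C).
\]
Take $b=\rho$ and $a=|\nabla\rho|^2-4\rho$. Then $|\nabla a|^2=2\nabla^2\rho(\nabla a,\nabla\rho)-4\nabla a\cdot\nabla\rho=0$. After adding a constant to $\rho$, we obtain
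\[
\Delta\rho=2n,\qquad|\nabla\rho|^2=4\rho.
\]
These are identities in $\mathcal C$, so they hold on $V'$ as well. Bochner's formula gives $|\nabla^2\rho|^2=\frac12\Delta|\nabla\rho|^2=4n$, and therefore
\[
|\nabla^2\rho-2\operatorname{Id}|^2=4n-8n+4n=0.
\]
On each of $V$ and $V'$, it follows that $\rho$ is the squared distance to a point. Translating $\Omega$ and $\Omega'$ separately, we may assume that $|z|^2\in\mathcal C$. Then $\Sigma$ and $\Sigma'$ lie on the same sphere $\{|z|=R\}$, and $R>0$ because $\ell\ge1$.

\medskip
\noindent{\bf Step 5. Congruence of the fibres.}

Choose an orthonormal basis of $T_o\mathcal O$, and let $X_1,\dots,X_k$ be its horizontal lifts along $\Sigma\sqcup\Sigma'$. They form an orthonormal normal frame, and by Step~4 we can arrange $X_1=z/R$. It is enough to find an orthogonal map $g$ with
\begin{equation}\label{eq:frames}
gx=y,\qquad g\Sigma=\Sigma',\qquad X_i(gz)=gX_i(z)\quad(z\in\Sigma,\ 1\le i\le k).
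\end{equation}
Indeed, horizontal lines project to geodesics, so $\pi(z+\sum_i\xi_iX_i(z))=\exp_o\xi$ for $z\in\Sigma\sqcup\Sigma'$ and small $\xi\in\R^k$. Thus \eqref{eq:frames} implies \eqref{eq:local}.

For $v$ tangent to $\Sigma\sqcup\Sigma'$, write
\[
dX_i(v)=-A_iv+\sum_j\omega_{ij}(v)X_j.
\]
Here $A_i$ are the shape operators and $\omega_{ij}=-\omega_{ji}$. We have $A_1=-R^{-1}\operatorname{Id}$ and $\omega_{1j}=0$. Put $A_\xi=\sum_i\xi_iA_i$ and $\omega_{\xi\eta}=\sum_{i,j}\xi_i\eta_j\omega_{ij}$. In this step, \emph{constant} means having a single value on all of $\Sigma\sqcup\Sigma'$.

O'Neill's formula \cite{ONeill} states that the sectional curvature of the base on an orthonormal pair exceeds that of the total space on the horizontal lifts $X,X'$ by $\frac34|[X,X']^{\rm vert}|^2$. For vertical $v$ one has $\langle dX(v),X'\rangle=-\frac12\langle v,[X,X']\rangle$. Since $\R^n$ is flat, the curvature of $\mathcal O$ at $o$ on an orthonormal pair $\xi,\eta$ equals $3|\omega_{\xi\eta}|^2$. Hence
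\begin{equation}\label{eq:omega}
|\omega_{\xi\eta}|\text{ is constant for all }\xi,\eta\in\R^k.
\end{equation}
Next take $f\in C^\infty(\mathcal O)$ with gradient $\xi$ and vanishing Riemannian Hessian at $o$. Along $\Sigma\sqcup\Sigma'$, the Hessian of $f\circ\pi$ has tangential block $-A_\xi$, normal block zero, and mixed entries $\sum_i\xi_i\omega_{ij}$. Its eigenvalues are constant by Lemma~\ref{lem:hessian}, applied on $V\sqcup V'$ to the fibres of $\pi$. Together with \eqref{eq:omega}, this shows that
\begin{equation}\label{eq:shape}
\tr A_\xi\text{ and }\tr(A_\xi^2)\text{ are constant for all }\xi\in\R^k.
\end{equation}
If all $\omega_{ij}$ vanish, then every eigenvalue of $A_\xi$ is constant.

We shall use the following form of Cartan's classification.

\begin{lemma}\label{lem:cartan}
Let $\Sigma,\Sigma'$ be compact connected hypersurfaces of a round sphere of dimension three or four, with unit normals $\nu,\nu'$. Suppose that their principal curvatures are constant and equal, with multiplicities. Then for any $x\in\Sigma$ and $y\in\Sigma'$, an isometry of the sphere carries $(\Sigma,\nu,x)$ to $(\Sigma',\nu',y)$.
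\end{lemma}

\begin{proof}
There are one, two or three distinct principal curvatures. By Cartan's theorem \cite{Cartan}, \cite[Chapter~3]{CR}, the hypersurface is accordingly congruent to a level set on the sphere of $z_1$, of $z_1^2+z_2^2$, or of the determinant on the space $\R^5$ of traceless symmetric $3\times3$ matrices. Each such hypersurface is an orbit of a connected group of rotations. In each family, the principal curvatures for the gradient normal are strictly monotone functions of the level. The opposite normal is turned into the gradient normal of another level by $z\mapsto-z$ in the first and third families, and by exchanging the two planes for $S^1\times S^1$. For $S^1\times S^2$, the sign of the simple principal curvature determines the normal.
\end{proof}

Since $k,\ell\ge1$ and $k+\ell\le5$, the following four cases are exhaustive.

\smallskip
\noindent\emph{Case $k=1$.}
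Both fibres are the whole sphere, and any orthogonal map with $gx=y$ satisfies \eqref{eq:frames}.

\smallskip
\noindent\emph{Case $\ell=1$.}
Parametrize the closed curves $\Sigma,\Sigma'$ by arc length, with unit tangent $e$. The $A_i$ are constant scalars by \eqref{eq:shape}. By \eqref{eq:omega}, the square of the polynomial $(\xi,\eta)\mapsto\omega_{\xi\eta}(e)$ is constant. Thus the matrix $(\omega_{ij}(e))$ is constant up to sign. By continuity it is constant, after reversing $\Sigma'$ if necessary. On both curves the frame then solves the same linear system
\[
e'=\sum_iA_iX_i,\qquad X_i'=-A_ie+\sum_j\omega_{ij}(e)X_j.
\]
The orthogonal map taking the frame at $x$ to the frame at $y$ therefore matches the frames everywhere. Since $z=RX_1$, it satisfies \eqref{eq:frames}.

\smallskip
\noindent\emph{Case $k=2$ and $\ell\in\{2,3\}$.}
All $\omega_{ij}$ vanish. The fibres are hypersurfaces of $\{|z|=R\}$ with normal $X_2$ and constant principal curvatures. Lemma~\ref{lem:cartan} gives \eqref{eq:frames}.

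\smallskip
\noindent\emph{Case $k=3$ and $\ell=2$.}
Put $\omega=\omega_{23}$, and let $A_2^\circ,A_3^\circ$ be the traceless parts of $A_2,A_3$. Their Gram matrix for the trace inner product is constant by \eqref{eq:shape}. In an orthonormal tangent frame, the Ricci equation reads
\[
d\omega(e_1,e_2)=\langle A_2e_2,A_3e_1\rangle-\langle A_2e_1,A_3e_2\rangle.
\]
For $2\times2$ matrices, the square of the right side is the determinant of that Gram matrix. The closed surface $\Sigma$ is orientable, since its normal bundle is trivial. As $\int_\Sigma d\omega=0$, the constant determinant is zero. After a constant rotation of $X_2,X_3$, we may therefore assume that $A_3=c\operatorname{Id}$ with $c$ constant.

The field $\zeta=X_3+cz$ satisfies $d\zeta=-\omega X_2$. The tangential part of $d(d\zeta)=0$ is
\[
\omega(e_1)A_2e_2=\omega(e_2)A_2e_1.
\]
Suppose that $\omega\not\equiv0$. By \eqref{eq:omega} it vanishes nowhere, so $\Sigma$ has Euler characteristic zero. The last identity shows that $A_2$ annihilates $\ker\omega$. The Gauss curvature of $\Sigma$ is then
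\[
\det A_1+\det A_2+\det A_3=R^{-2}+c^2>0,
\]
which contradicts the Gauss--Bonnet theorem.

Hence $\omega=0$, and on each of $\Sigma,\Sigma'$ the field $\zeta$ is a fixed vector of length $(1+c^2R^2)^{1/2}$. After rotating $\Omega'$, these two vectors coincide. Both surfaces then lie in the round three-sphere $\{|z|=R,\ \zeta\cdot z=cR^2\}$, with normal $X_2$ and constant principal curvatures. The isometry given by Lemma~\ref{lem:cartan} extends to an orthogonal map fixing $\zeta$. It matches $X_1$, $X_2$ and $X_3=\zeta-cz$, which proves \eqref{eq:frames}.

\medskip
\noindent{\bf Step 6. Extension to the whole domain.}

Let $g$ satisfy \eqref{eq:local}, and let $\Omega_1$ be the component of $\Omega\cap g^{-1}\Omega'$ containing $x$. For $a\in\mathcal A$ we have $a\circ g=a$ near $x$, and hence on $\Omega_1$ by analyticity. Therefore $w_*\circ g=w_*$ on $\Omega_1$.

A point of $\partial\Omega_1$ lies on $\partial\Omega$ or on $g^{-1}\partial\Omega'$. One side of the last identity tends to zero there, so both do. Since $w_*$ is positive in the interior, the point lies in neither $\Omega$ nor $g^{-1}\Omega'$. By connectedness, $\Omega_1=\Omega=g^{-1}\Omega'$. This proves \eqref{eq:goal} and Proposition~\ref{prop:sep}.

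\medskip
\noindent{\bf Final step.}

Let $\mathcal G$ be an equivariant target and let $\epsilon>0$. Extend $\mathcal G_\theta$ by zero to $\R^{n+1}$ and convolve it with a mollifier that is radial in $x$. Since $\{\mathcal G_\theta\}$ is compact in $Y$, the result $\widetilde{\mathcal G}_\theta$ is within $\epsilon$ of $\mathcal G_\theta$ for all $\theta$ if the mollifier is narrow enough. It is bounded, jointly continuous in $(\theta,x,t)$, and equivariant pointwise. By Proposition~\ref{prop:sep}, its components are basic on $Z$.

The set $Z_\eta=\{(\theta,x,t)\in Z:\delta_{\Omega_\theta}(x)\ge\eta,\ t\ge\eta\}$ is compact. Also $|\{0<\delta_{\Omega_\theta}<\eta\}|\to0$ uniformly in $\theta$ as $\eta\to0$. This follows from compactness of $\Theta$ and the inclusion
\[
\{0<\delta_{\Omega_{\theta'}}<\eta\}\subset(\Omega_{\theta'}\setminus\Omega_\theta)\cup\{0<\delta_{\Omega_\theta}<\eta+\|\delta_{\Omega_{\theta'}}-\delta_{\Omega_\theta}\|_\infty\}.
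\]
Choose $\eta$ small, and approximate $\widetilde{\mathcal G}$ uniformly on $Z_\eta$ by clipped features. We obtain $w\in\mathcal F^m$ with
\begin{equation}\label{eq:feature}
\sup_{\theta}\|w(\theta,\cdot,\cdot)-\mathcal G_\theta\|_Y\le2\epsilon.
\end{equation}

The components of $w$ are built by finitely many operations. Use one layer for each operation, and carry earlier results forward through $s=\sigma(s)-\sigma(-s)$, as in \cite{FOW}. Then $w$ is the output of a network as in Definition~\ref{def:NO}, with $P,\mathcal I$ in place of $P_N,\mathcal I_N$. Parseval's identity and Young's inequality give \cite[Section~4, Step~1]{FOW}
\begin{equation}\label{eq:tails}
\|P-P_N\|_{L^2\to Y}\le C(1+\mu_{N+1})^{-1/2},\qquad
\|\mathcal I-\mathcal I_N\|_{Y\to Y}\le C(1+\mu_{N+1})^{-1},
\end{equation}
with $C$ depending only on $D$ and $J$. Moreover $\|\mathcal I_N\|\le T$. Uniformly Lipschitz domains have uniformly bounded $H^1$ extension operators. Comparison with a fixed ball by the min-max principle therefore gives $\inf_\theta\mu_N(\Omega_\theta)\to\infty$. By induction over the layers, the rank-$N$ network converges to $w$ in $Y$, uniformly in $\theta$ and in the eigenbasis. This proves (i) and the first assertion of (iii).

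For the second assertion, fix $x_0\in\Omega$. For each vector $e\ne0$, infinitely many of the numbers $e\cdot\nabla\phi_j(x_0)$ are nonzero. Otherwise $\varphi\mapsto e\cdot\nabla\varphi(x_0)$ would be $L^2$-bounded on $C_c^\infty(\Omega)$, since the eigenfunction expansion of $\varphi$ converges in $C^1_{\rm loc}$. We can thus select successively $n$ eigenfunctions with distinct eigenvalues and independent gradients at $x_0$. Let $\Pi^{(1)},\dots,\Pi^{(n)}$ be the projections onto their eigenspaces. Then
\[
\det\bigl(\nabla\Pi^{(1)}u_{0,1}(x_0),\dots,\nabla\Pi^{(n)}u_{0,1}(x_0)\bigr)
\]
is a nonzero polynomial in finitely many coefficients of $u_{0,1}$. If $u_0$ is degenerate, some $e\ne0$ satisfies $e\cdot\nabla S(r)u_{0,1}(x_0)=0$ for all $r>0$. All coefficients of this Dirichlet series vanish, and hence so does the determinant. \qed

\section{An example in dimension six and above}

\subsection{A hidden reflection}

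Let $n\ge6$. Write $x=(x',x'')$ with $x'=(y,z)\in\R^3\times\R^3$ and $x''\in\R^{n-6}$. Cartan's quartic is
\[
q(x)=|x'|^4-8|y\times z|^2.
\]
For $h=|y\times z|^2$ one computes $\Delta h=4|x'|^2$ and $|\nabla h|^2=4|x'|^2h$. Therefore
\begin{equation}\label{eq:CM}
\Delta q=0,\qquad|\nabla q|^2=16|x'|^6.
\end{equation}
These identities also hold for $-q$. Nevertheless,
\begin{equation}\label{eq:nolift}
\text{no orthogonal map $g$ satisfies }q\circ g=-q.
\end{equation}
Indeed, $\{q=|x|^4\}$ contains the three-dimensional subspace $\{z=0,\ x''=0\}$. On the other hand, $\{q=-|x|^4\}=\{|y|=|z|,\ y\perp z,\ x''=0\}$. A three-dimensional subspace of this set would be the graph of an orthogonal skew-symmetric $3\times3$ matrix, and no such matrix exists.

Let $s$ be the restriction of $q$ to the unit sphere $\mathbb S^5\subset\R^6$. By \eqref{eq:CM},
\[
\Delta_{\mathbb S^5}\Psi(s)=16\bigl((1-s^2)\Psi''(s)-2s\Psi'(s)\bigr).
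\]
Thus the Legendre polynomials $\mathsf P_j(s)$ are eigenfunctions of $-\Delta_{\mathbb S^5}$ with eigenvalues $16j(j+1)$. Their means vanish for $j\ge1$, so $s$ is uniformly distributed on $[-1,1]$. Define $\mathcal R$ on $L^2(\mathbb S^5)$ by $\mathcal R[\Psi(s)]=\Psi(-s)$ on the functions of $s$, and by zero on their orthogonal complement. It is a self-adjoint contraction. It commutes with $\Delta_{\mathbb S^5}$, because $\mathcal R\mathsf P_j(s)=(-1)^j\mathsf P_j(s)$.

Let $\mathcal R$ act on $L^2(\R^n)$ in the variable $x'/|x'|$. Polar coordinates show that it preserves $H^1(\R^n)$. Call $\psi$ \emph{zonal} if $\psi=\Psi(|x'|,q,x'')$, and put $\psi^*=\Psi(|x'|,-q,x'')$. The range of $\mathcal R$ consists of the zonal $L^2$ functions, and $\mathcal R\psi=\psi^*$ for these. For bounded zonal $\psi$ and $v,w\in H^1(\R^n)$,
\begin{equation}\label{eq:module}
\mathcal R(\psi v)=\psi^*\mathcal Rv,\qquad
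\int\psi^*\,\nabla\mathcal Rv\cdot\nabla w=\int\psi\,\nabla v\cdot\nabla\mathcal Rw.
\end{equation}
The first identity holds because multiplication by $\psi$ preserves the zonal functions and their orthogonal complement. It accounts for the radial and $x''$ derivatives in the second. For the angular derivatives, take smooth functions on $\mathbb S^5$ and use
\[
2\operatorname{div}(\psi\nabla v)=\Delta(\psi v)+\psi\Delta v-v\Delta\psi.
\]
This gives $\mathcal R\operatorname{div}(\psi\nabla v)=\operatorname{div}(\psi^*\nabla\mathcal Rv)$. Integration by parts and approximation complete the proof of \eqref{eq:module}.

For small $\eta>0$, the domains
\[
\Omega_0=\{|x|^8+\eta q^2<1\},\qquad\Omega_\pm=\{|x|^4\pm\eta q<1\}
\]
are strictly convex analytic perturbations of the unit ball, with centroid $0$. Put $\Omega_0^*=\Omega_0$ and $\Omega_\pm^*=\Omega_\mp$. For any of the three, apply \eqref{eq:module} with $\psi=1_\Omega$. The first identity shows that $\mathcal R$ maps $H^1(\Omega)$ into $H^1(\Omega^*)$ and $H_0^1(\Omega)$ into $H_0^1(\Omega^*)$. The second shows that it maps each eigenspace into the eigenspace with the same eigenvalue, or to zero. Hence, for either boundary condition,
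\begin{equation}\label{eq:intertwine}
\mathcal RS_\Omega(r)=S_{\Omega^*}(r)\mathcal R.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} (ii)}

A symmetry $g$ of $\Omega_0$ fixes the centroid, so it is orthogonal. By homogeneity it preserves $q^2$. Thus $q\circ g=\pm q$, and \eqref{eq:nolift} gives $q\circ g=q$. It follows that the solution $u=(Iq,0,\dots,0)$ is equivariant. It is nonzero, and $\mathcal Ru=-u$ by \eqref{eq:intertwine}.

Choose an eigenbasis on $\Omega_0$ that also diagonalizes $\mathcal R$. Then $\mathcal R$ commutes with $\mathcal I_N$ for every $N$. The functions fixed by $\mathcal R$ are exactly the functions of $(|x'|,q^2,x'')$. This class contains the constants and is closed under pointwise operations and limits.

It also contains $\delta_{\Omega_0}$. Indeed, let $\Delta w_\kappa=\kappa^2w_\kappa$ in $\Omega_0$ with $w_\kappa=1$ on the boundary. Then $w_\kappa=1-\kappa^2(\kappa^2-\Delta_{\rm Dir})^{-1}1$ is fixed by $\mathcal R$. By Varadhan's formula \cite{Varadhan}, $-\kappa^{-1}\log w_\kappa\to\delta_{\Omega_0}$ as $\kappa\to\infty$.

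By induction, every layer of a network with input $u_0=0$ is fixed by $\mathcal R$. Since $\mathcal R$ is self-adjoint, $\Gamma(\Omega_0,0)$ is orthogonal to $u$ in $Y$. This gives the stated inequality. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:RD}]
Fix $\Omega$ and take $\Theta=\{\|u_0\|_\infty\le U_0\}$ with the weak $L^2$ topology. This space is compact and metrizable. By \eqref{eq:tails}, $P:L^2\to Y$ is compact. Gronwall's inequality gives
\[
\|\Gamma^+(u_0)-\Gamma^+(\tilde u_0)\|_Y\le C\|P(u_0-\tilde u_0)\|_Y.
\]
Hence $\Gamma^+$ is continuous on $\Theta$. It is equivariant by uniqueness for \eqref{eq:RD}, so Theorem~\ref{thm:main}~(i) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
Let $n\le5$, and let $\Omega,\Omega'$ be noncongruent. Take Dirichlet conditions, $m=d_1=\lambda_1=T=1$, and the family $\{(\Omega,0),(\Omega',0)\}$. The target equal to $1$ on $\Omega$ and to $0$ on $\Omega'$ is equivariant. Let $w$ be a feature satisfying \eqref{eq:feature}. Put $v_1=Iw$, and let $v_2,\dots,v_p$ be the results of all applications of $I$ in the construction of $w$. Each integrand is a Lipschitz function of $v_2,\dots,v_p$, the same on both domains. Hence $v$ solves $v_t-\Delta v=f(v)$ with zero data, for one Lipschitz map $f$. On either domain,
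\[
\mathcal M_f=\int_0^1\!\!\int w(x,t)\,e^{-(1-t)}S(1-t)1(x)\,dx\,dt.
\]
As $\epsilon\to0$, this tends to a positive number for $\Omega$ and to zero for $\Omega'$. Thus some $f$ distinguishes them.

Let $n\ge6$. A congruence between $\Omega_+$ and $\Omega_-$ would be orthogonal and would send $q$ to $-q$, contrary to \eqref{eq:nolift}. For any Lipschitz $f$, consider the Picard iterates
\[
v_\pm^{(0)}=0,\qquad v_\pm^{(j+1)}(t)=\int_0^tS_{\Omega_\pm}(t-r)\bigl[1_{\Omega_\pm}f(v_\pm^{(j)}(r))\bigr]\,dr.
\]
By \eqref{eq:intertwine} and induction, $\mathcal Rv_\pm^{(j)}=v_\mp^{(j)}$. In the limit, $v_+$ is zonal and $v_-=v_+^*$. Since the distribution of $q$ on $\mathbb S^5$ is symmetric, $v_+$ and $v_-$ have the same integral at every time.
\end{proof}

\section{Conclusion}

Up to dimension five, the Dirichlet heat semigroup and pointwise nonlinearities determine the domain, the initial datum and the position of a point up to a rigid motion, as well as the time. For Laplacian-based neural operators, the coordinates then add no expressive power beyond the ability to break symmetry. From dimension six on, the layers can have symmetries that no rigid motion induces.

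The approximation theorem is qualitative. It relies on analytic continuation and gives no bound on the depth, the number of neurons or the rank. We do not know whether the polynomial bounds of \cite{FOW} survive without coordinates when $F$ depends on $x$. A second open question concerns Neumann conditions on smooth domains with $n\le5$: whether the boundary distance can be omitted as soon as the initial data are nonconstant.

\end{document}
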